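\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof of the coexistence criterion]{A short proof of the coexistence criterion for discrete-time stochastic population models}
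\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the coexistence theorem for stochastic difference equations stated by Hening and proved by Hening, Nguyen and Chesson. The environment is i.i.d., the fitness functions are continuous and positive, and a Lyapunov condition controls large densities as well as small positive and negative moments of the fitnesses. The theorem says that if every stationary distribution on the extinction set can be invaded, then the community is stochastically persistent, almost surely and in probability. If the chain is also irreducible and aperiodic on the coexistence set, with petite compact sets, then its law converges geometrically in total variation.

The proof uses one separation of convex sets and one Taylor expansion. Together they give a Lyapunov inequality for a single time step, valid on the whole coexistence set, from which all the conclusions follow. On a compact state space it suffices that the fitness moments be uniformly bounded. An example shows that their pointwise finiteness is not enough.
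\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Whether interacting species can coexist in a fluctuating environment is usually decided by asking whether they increase when rare. For two competitors this principle was made rigorous by \cite{CE89}. For larger communities it was developed by \cite{SBA11}, \cite{HN18}, \cite{B18} and \cite{BS19}, building on the average Lyapunov functions of \cite{H81}. The main theorem of \citet[Theorem 2.1, restated as Theorem A.5]{H19} is the version for difference equations on a state space that need not be compact. It underlies the coexistence and yield results of that paper. Its proof is sketched there and carried out by \citet[Appendix A]{HNC21}. We give a simpler proof of this theorem. The extinction and harvesting results of \cite{H19} are separate statements and are not treated here.

\subsection*{Earlier proofs.}
Invasion rates are long-run averages, so a weighted product of the densities need not increase in any single generation. The known proofs deal with this by waiting. The argument of \cite{H19} and \cite{HNC21} first shows that resident species have zero growth rate, and selects species weights by a minimax theorem. It then finds a time $T^*$ after which averages along the boundary have the right sign. This is converted into a moment estimate near the boundary, uniform over a window of times $[T^*,n^*T^*]$. Finally, a supermartingale argument joins that estimate to the one at infinity and gives a drift inequality for $n^*T^*$ steps of the chain.

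The simplest earlier proof of both forms of persistence that we know is that of \cite{BS19}. It requires a compact state space and bounded log-fitnesses. It also works with several steps of the chain, and it obtains almost sure persistence by an additional study of the limit points of occupation measures. Such limit points are likewise the route to almost sure persistence in the continuous-time theories of \cite{B18} and \cite{FS26}.

\subsection*{The present proof.}
A probability measure either fails to be invariant, or charges the coexistence set, or is an invariant measure on the boundary and can therefore be invaded. We attach a Lagrange multiplier to each alternative: a bounded continuous function $g$, a constant $c$, and weights $\bp$. One separation argument selects all three and turns the invasion criterion into a pointwise inequality. If $V$ is the Lyapunov function at infinity provided by the assumptions, a Taylor expansion then shows that for small $\theta>0$
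\[
U(\bx)=\Big(\frac1\theta+V(\bx)+g(\bx)\Big)\prod_{i=1}^n x_i^{-\theta p_i}
\qquad\text{satisfies}\qquad PU\le\kappa U+c
\]
for some $\kappa<1$, where $P$ is the one-step transition operator. The derivation uses no time averages, stopping times, ergodic theorems or resident growth rates, and it does not divide the state space into regions. Both forms of persistence follow in a few lines. For convergence in total variation we finish, as the earlier proofs do, with the ergodic theory of \cite{MT}.

Both ingredients have precedents. A small power multiplied by a corrected prefactor is a known form of Lyapunov function, used for regime-switching diffusions by \cite{KZY07}. Our $U$ has the same shape as the function built by \citet[Proposition 4.3]{CZH21} for a stochastic Lorenz system. In those works the corrector solves a Poisson equation for a uniquely ergodic process. Here the boundary may carry many invariant measures, and we only solve an inequality. Treating $g$ as a multiplier for the constraint of invariance is familiar from the study of extremal time averages; see \cite{TGD18}. The separation argument, which we give in full, is a classical way of proving minimax theorems such as that of \cite{F53}. Our contribution is the combination of these devices into a proof of the general coexistence theorem.

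Two conditions in \cite{H19} need care. The moment assumption for compact state spaces has to hold uniformly in the state, and the growth bound on an unbounded observable $w$ has to be a bound on $|w|$. We adopt these readings, and show in Section~\ref{s:ex} that the statement is false if either is dropped. Section~\ref{s:model} states the theorem and Section~\ref{s:proof} proves it. Appendix~\ref{s:irr} treats an alternative form of the irreducibility conditions.

\section{Stochastic population dynamics}\label{s:model}

Let $\Se$ be a closed subset of $\R_+^n$, for instance a compact set or the whole orthant. The densities $\BX_t=(X^1_t,\dots,X^n_t)$ take values in $\Se$ and evolve by
\begin{equation}\label{e:model}
X^i_{t+1}=X^i_t\,f_i(\BX_t,\xi_{t+1}),\qquad i=1,\dots,n.
\end{equation}
For $\eta\ge0$ put $\Se_\eta=\{\bx\in\Se:\min_i x_i\le\eta\}$. Thus $\Se_0$ is the extinction set, and $\Se_+=\Se\setminus\Se_0$, assumed nonempty, is the coexistence set. We write $\PP_\bx$ and $\E_\bx$ when $\BX_0=\bx$, and set $Ph(\bx)=\E_\bx h(\BX_1)$ and $\mu h=\int h\,d\mu$. The assumptions are those of \cite{H19}.

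\begin{itemize}
\item[\textbf{(A1)}] The environments $\xi_1,\xi_2,\dots$ are i.i.d.\ elements of a Polish space.
\item[\textbf{(A2)}] Each $f_i(\bx,\xi)$ is strictly positive, jointly measurable, and continuous in $\bx\in\Se$.
\item[\textbf{(A3)}] There are a Borel function $V:\Se_+\to\R_+$ and constants $\gamma_1,\gamma_3,C>0$, $\rho\in(0,1)$ such that, for $\bx\in\Se_+$,
\[
V(\bx)\ge1+|\bx|^{\gamma_1},\qquad
\E_\bx\big[V(\BX_1)\,\ell(\bx,\xi_1)\big]\le\rho V(\bx)+C,
\]
where $\ell(\bx,\xi)=\exp\big(\gamma_3\max_i|\ln f_i(\bx,\xi)|\big)\ge1$.
\end{itemize}

We do not assume that $V$ is continuous or locally bounded. By (A2), the chain never leaves $\Se_+$ if it starts there. By dominated convergence, $P$ maps the space $C_b(\Se)$ of bounded continuous functions into itself.

\begin{rmk}\label{r:compact}
For bounded dynamics, (A3) is replaced by the following condition.
\begin{itemize}
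\item[\textbf{(A4)}] $\Se$ is compact and $\sup_{\bx\in\Se_+}\E\,\ell(\bx,\xi_1)<\infty$ for some $\gamma_3>0$.
\end{itemize}
This is a special case of (A3): take $\gamma_1=1$, the constant function $V=1+\max_{\Se}|\bx|$, and $C$ large. It therefore needs no separate proof. The supremum is not written in \cite{H19}; see Example~\ref{ex:A4}.
\end{rmk}

\subsection{Stochastic persistence.}
Define
\[
L(\bx)=|\bx|^{\gamma_1}+\E\,\ell(\bx,\xi_1)\in[1,\infty],\qquad\bx\in\Se,
\]
and let $\D$ be the convex set of probability measures $\mu$ on $\Se$ with $\mu L<\infty$. Since $\gamma_3|\ln f_i|\le\ell$, the per-capita growth rates
\[
r_i(\bx)=\E\ln f_i(\bx,\xi_1),\qquad r_i(\mu)=\int r_i(\bx)\,\mu(d\bx)
\]
are well defined and finite when $L(\bx)<\infty$ and $\mu\in\D$, respectively. We denote by $\Conv(\M)$ the set of invariant probability measures $\mu$ with $\mu(\Se_0)=1$.

The system is \emph{stochastically persistent in probability} if for each $\eps>0$ there is $\eta>0$ with $\limsup_{t}\PP_\bx(\BX_t\in\Se_\eta)<\eps$ for all $\bx\in\Se_+$. It is \emph{almost surely stochastically persistent} if the same holds, $\PP_\bx$-almost surely, for $\limsup_t\Pi_t(\Se_\eta)$, where $\Pi_t=\frac1t\sum_{s=1}^t\delta_{\BX_s}$.

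For convergence we use the irreducibility conditions invoked in the proof in \cite{H19}, in the terminology of \cite{MT}.
\begin{itemize}
\item[\textbf{(I)}] The chain on $\Se_+$ is $\psi$-irreducible and aperiodic, and the compact subsets of $\Se_+$ are petite.
\end{itemize}
Recall that a Borel set is \emph{petite} if $\sum_t a_tP^t(\bx,\cdot)\ge\nu$ for all its points $\bx$, for some probability distribution $(a_t)$ on $\Z_+$ and some nonzero measure $\nu$.

\begin{thm}[\citealp{H19,HNC21}]\label{t:main}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(A3)} or {\rm(A4)}. Suppose that
\begin{equation}\label{e:inv}
\max_i r_i(\mu)>0\qquad\text{for every }\mu\in\Conv(\M)\cap\D.
\end{equation}
\begin{itemize}
\item[(a)] There are $A,\beta>0$ such that for all $\bx\in\Se_+$ and $\eta\in(0,1]$,
\[
\limsup_{t\to\infty}\PP_\bx(\BX_t\in\Se_\eta)\le A\eta^\beta,
\qquad
\limsup_{t\to\infty}\Pi_t(\Se_\eta)\le A\eta^\beta\quad\PP_\bx\text{-a.s.}
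\]
In particular, the system is stochastically persistent both in probability and almost surely.
\item[(b)] If {\rm(I)} also holds, there is a unique invariant probability measure $\pi$ on $\Se_+$. For each $\bx\in\Se_+$ the law of $\BX_t$ under $\PP_\bx$ converges to $\pi$ in total variation at a geometric rate. Moreover, $\E_\bx w(\BX_t)\to\pi w$ for every Borel $w:\Se_+\to\R$ with $|w|/V$ bounded. This includes all bounded $w$, and all $w$ with
\begin{equation}\label{e:w}
|w(\bx)|\le\E_\bx\big[V(\BX_1)\,\ell(\bx,\xi_1)\big],\qquad\bx\in\Se_+.
\end{equation}
\end{itemize}
\end{thm}

The original statement imposes the inequality in \eqref{e:inv} on all of $\Conv(\M)$. We need it only for the measures in $\D$.

\section{Proof of the persistence criterion}\label{s:proof}

Throughout this section (A1)--(A3) and \eqref{e:inv} hold. We write $\br=(r_1,\dots,r_n)$, $\ln f=(\ln f_1,\dots,\ln f_n)$ and $|\bp|_1=\sum_i|p_i|$. The continuous function
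\[
d(\bx)=\min\{1,x_1,\dots,x_n\}
\]
vanishes on $\Se_0$ and is positive on $\Se_+$.

\subsection{From invasion rates to a pointwise inequality.}

\begin{lm}\label{l:sep}
For every $\eps>0$ there are $\bp\in[1,\infty)^n$, a nonnegative $g\in C_b(\Se)$ and $c\ge0$ such that
\begin{equation}\label{e:sep}
\eps L+\bp\cdot\br+g-Pg+c\,d\ \ge\ C\qquad\text{on }\{L<\infty\}.
\end{equation}
\end{lm}

\begin{proof}
The triples $\alpha=(\bp,g,c)$ with $\bp\in[1,\infty)^n$, $0\le g\in C_b(\Se)$ and $c\ge0$ form a convex set. For each of them define $\Phi_\alpha:\Se\to(-\infty,\infty]$ by
\[
\Phi_\alpha(\bx)=\eps|\bx|^{\gamma_1}+\E\big[\eps\ell(\bx,\xi_1)+\bp\cdot\ln f(\bx,\xi_1)\big]+(g-Pg+c\,d)(\bx).
\]
On $\{L<\infty\}$ this is the left side of \eqref{e:sep}. We have
\[
|\bp\cdot\ln f|\le\frac{|\bp|_1}{\gamma_3}\ln\ell\le\frac\eps2\,\ell+\text{const},
\]
so the expression in square brackets is bounded below. It is also continuous in $\bx$. Hence $\Phi_\alpha$ is lower semicontinuous, by Fatou's lemma, and $\Phi_\alpha\ge\frac\eps2L-\text{const}$, with a constant depending on $\alpha$ and $\eps$. It follows that the set of probability measures
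\[
\K_\alpha=\{\mu:\ \mu\Phi_\alpha\le C\}
\]
is contained in $\D$, weakly closed, and tight, the last because $L\ge|\bx|^{\gamma_1}$. By Prokhorov's theorem it is compact.

For $\mu\in\D$ the number
\[
\mu\Phi_\alpha=\eps\,\mu L+\sum_ip_ir_i(\mu)+\mu(g-Pg)+c\,\mu d
\]
is finite, and it is affine in each of $\mu$ and $\alpha$. For fixed $\mu$ it can be made arbitrarily large by changing one entry of $\alpha$:
\begin{itemize}
\item If $\mu$ is not invariant, then $\mu(g-Pg)>0$ for some $g\in C_b(\Se)$. Add a constant to make $g\ge0$, and take large multiples of $g$.
\item If $\mu(\Se_+)>0$, then $\mu d>0$. Take $c$ large.
\item Otherwise $\mu\in\Conv(\M)$, and $r_i(\mu)>0$ for some $i$ by \eqref{e:inv}. Take $p_i$ large.
\end{itemize}
Thus $\bigcap_\alpha\K_\alpha=\emptyset$. By compactness, $\K_{\alpha_1}\cap\dots\cap\K_{\alpha_k}=\emptyset$ for some $\alpha_1,\dots,\alpha_k$. This says that the convex set
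\[
Y=\big\{(\mu\Phi_{\alpha_1}-C,\dots,\mu\Phi_{\alpha_k}-C):\ \mu\in\D\big\}\subset\R^k
\]
is disjoint from $(-\infty,0]^k$. A separating hyperplane gives $\lambda\ne0$ with $\lambda\cdot y\ge\lambda\cdot z$ for all $y\in Y$ and $z\in(-\infty,0]^k$. (If $Y$ is empty, so is $\{L<\infty\}$ and there is nothing to prove.) Necessarily all $\lambda_j\ge0$, and we normalize so that $\sum_j\lambda_j=1$. With $z=0$ and $\alpha=\sum_j\lambda_j\alpha_j$ we obtain $\mu\Phi_\alpha\ge C$ for all $\mu\in\D$. Taking $\mu=\delta_\bx$ gives \eqref{e:sep}.
\end{proof}

\textit{\textbf{Biological interpretation:} The weighted growth rate $\bp\cdot\br$ may be negative at some boundary states even though its stationary averages are positive. The term $g-Pg$ transfers growth from favorable states to unfavorable ones without changing any stationary average. After this transfer it is enough to look one generation ahead.}

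\subsection{A Lyapunov function for one time step.}

\begin{prop}\label{p:drift}
There are a Borel function $W:\Se_+\to[1,\infty)$ and constants $\theta,b>0$, $\kappa\in(0,1)$ such that
\begin{equation}\label{e:drift}
W\ge V+d^{-\theta}\qquad\text{and}\qquad PW\le\kappa W+b\qquad\text{on }\Se_+.
\end{equation}
\end{prop}

\begin{proof}
Since $V\ge1$, (A3) gives $L\le V+\rho V+C\le(2+C)V$ on $\Se_+$. Put $\delta=(1-\rho)/2$ and fix $\eps>0$ such that $2\eps L\le\delta V$ on $\Se_+$. Take $\bp,g,c$ from Lemma~\ref{l:sep}, let $a=|\bp|_1/\gamma_3$, and choose $\theta>0$ so small that
\begin{equation}\label{e:theta}
\theta|\bp|_1\le\min\{1,\gamma_1,\gamma_3\},\qquad\theta a\,(a+\|g\|_\infty)\le\eps.
\end{equation}
On $\Se_+$ define
\[
H(\bx)=\prod_ix_i^{-\theta p_i},\qquad U=(\theta^{-1}+V+g)\,H,\qquad W=U+V.
\]

Start the chain at $\bx\in\Se_+$ and let $Z=\bp\cdot\ln f(\bx,\xi_1)$, so that $H(\BX_1)=H(\bx)e^{-\theta Z}$. For $s\in[0,1]$ and $z\in\R$, the exponential series shows that $e^{sz}$ is at most each of $1+sz+s^2e^{|z|}$, $e^{|z|}$ and $1+se^{|z|}$. Take $s=\theta a$ and $z=-Z/a$. Since $e^{|z|}\le\ell=\ell(\bx,\xi_1)$, we get
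\[
e^{-\theta Z}\le1-\theta Z+\theta^2a^2\ell,\qquad
e^{-\theta Z}\le\ell,\qquad
e^{-\theta Z}\le1+\theta a\ell.
\]
Multiply these three bounds by $\theta^{-1}$, $V(\BX_1)$ and $g(\BX_1)$, respectively, add them, and take expectations. With all functions evaluated at $\bx$,
\begin{align*}
\frac{PU}{H}
&\le\big(\theta^{-1}-\bp\cdot\br+\theta a^2L\big)+(\rho V+C)+\big(Pg+\theta a\|g\|_\infty L\big)
&&\text{by (A3)}\\
&\le\theta^{-1}+\rho V+\eps L+(C-\bp\cdot\br+Pg)
&&\text{by \eqref{e:theta}}\\
&\le\theta^{-1}+\rho V+2\eps L+g+c\,d
&&\text{by \eqref{e:sep}}\\
&\le(\theta^{-1}+V+g)-\delta V+c\,d.
\end{align*}
Now $\theta^{-1}+V+g\le(\theta^{-1}+1+\|g\|_\infty)V$. Also $dH\le d^{\,1-\theta|\bp|_1}\le1$, because $d\le x_i$ for all $i$ and $d\le1$. Therefore
\[
PU\le\kappa U+c,\qquad\text{where }\ \kappa=1-\frac{\delta}{\theta^{-1}+1+\|g\|_\infty}\in(\rho,1).
\]
Adding $PV\le\rho V+C$, which follows from (A3) and $\ell\ge1$, gives $PW\le\kappa W+b$ with $b=c+C$.

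For the lower bound let $N=\max\{1,|\bx|\}$. Then $V(\bx)\ge N^{\gamma_1}\ge N^{\theta|\bp|_1}$, so
\[
U(\bx)\ge V(\bx)H(\bx)\ge\prod_i(N/x_i)^{\theta p_i}\ge d(\bx)^{-\theta}.
\]
The last step uses $N/x_i\ge\max\{1,1/x_i\}$ and $p_i\ge1$.
\end{proof}

\subsection{Persistence and convergence.}
What remains are standard consequences of the drift inequality \eqref{e:drift}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Fix $\bx\in\Se_+$. Iterating \eqref{e:drift} gives
\begin{equation}\label{e:mom}
\E_\bx W(\BX_t)\le\kappa^tW(\bx)+\frac b{1-\kappa}.
\end{equation}
Since $W\ge\eta^{-\theta}$ on $\Se_\eta\cap\Se_+$, Markov's inequality yields
\[
\limsup_{t\to\infty}\PP_\bx(\BX_t\in\Se_\eta)\le\frac{b\,\eta^\theta}{1-\kappa}.
\]

Next let $Q=\sqrt W$. By Jensen's inequality, $PQ\le\sqrt\kappa\,Q+\sqrt b$. The martingale differences $\Delta_s=Q(\BX_s)-PQ(\BX_{s-1})$ satisfy $\E_\bx\Delta_s^2\le\E_\bx W(\BX_s)$, which is bounded in $s$ by \eqref{e:mom}. Hence $\sum_s\Delta_s/s$ converges almost surely, and $\frac1t\sum_{s=1}^t\Delta_s\to0$ by Kronecker's lemma. Summing $Q(\BX_s)\le\sqrt\kappa\,Q(\BX_{s-1})+\sqrt b+\Delta_s$ over $1\le s\le t$, we find
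\begin{equation}\label{e:path}
(1-\sqrt\kappa)\,\Pi_tQ\le\sqrt b+\frac1t\Big(Q(\bx)+\sum_{s=1}^t\Delta_s\Big)\longrightarrow\sqrt b\qquad\text{a.s.}
\end{equation}
Thus $\limsup_t\Pi_t(\Se_\eta)\le\sqrt b\,\eta^{\theta/2}/(1-\sqrt\kappa)$ almost surely. This proves (a) with $\beta=\theta/2$.

(b) We use the geometric ergodic theorem \citep[Theorem 15.0.1]{MT}, in the following form. Suppose a $\psi$-irreducible aperiodic chain satisfies $PW\le\kappa'W+b\mathbf 1_B$, where $W\ge1$ is finite and measurable, $\kappa'<1$, $b<\infty$, and $B$ is petite. Then it has a unique invariant probability measure $\pi$, $\pi W<\infty$, and there are $R<\infty$, $q\in(0,1)$ with
\begin{equation}\label{e:geo}
\sup_{|w|\le W}\big|P^tw(\bx)-\pi w\big|\le R\,W(\bx)\,q^t\qquad\text{for all }\bx\text{ and }t.
\end{equation}

Take $B=\{W\le2b/(1-\kappa)\}$. Since $W\ge|\bx|^{\gamma_1}+d^{-\theta}$, this set lies in a compact subset of $\Se_+$, so it is petite by (I). By \eqref{e:drift}, $PW\le\frac{1+\kappa}2W+b\mathbf 1_B$. Hence \eqref{e:geo} holds on $\Se_+$. As $1\le V\le W$, it gives convergence in total variation and for all $w$ with $|w|/V$ bounded. Finally, \eqref{e:w} and (A3) imply $|w|\le(\rho+C)V$.
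\end{proof}

\section{Single species examples}\label{s:ex}

The two examples below justify our reading of the hypotheses and play no part in the proof. In both, $n=1$ and $\Se=[0,1]$, so $\Conv(\M)=\{\delta_0\}$.

\begin{example}[The supremum in (A4)]\label{ex:A4}
Let $\xi_1\in(0,\infty)$ be exponential with mean one. Put $f(0,\xi)=2$ and
\[
f(x,\xi)=\frac2{1+x}\exp\Big(-\Big(1+\frac1x\Big)e^{-\xi/x}\Big),\qquad0<x\le1.
\]
Then $xf(x,\xi)\le1$, and (A1) and (A2) hold. For each fixed $x$ the function $\ln f(x,\cdot)$ is bounded, so $\E\,\ell(x,\xi_1)<\infty$ everywhere. Moreover $r(\delta_0)=\ln2>0$. On the other hand, $\E e^{-\xi_1/x}=(1+1/x)^{-1}$. Thus for all $x>0$ we have $r(x)\le\ln2-1<0$ and $\E|\ln f(x,\xi_1)|\le\ln2+1$.

Suppose the system were persistent in probability. The laws of $X_t$ would be tight in $(0,1]$, and a limit point $\pi$ of their Ces\`aro averages would be an invariant probability measure on $(0,1]$. Start the chain from $\pi$ and let $h_k(x)=\max\{\ln x,-k\}$. Then $h_k(X_1)-h_k(X_0)$ has mean zero and is dominated by $|\ln f(X_0,\xi_1)|$. Letting $k\to\infty$ gives $r(\pi)=0$, a contradiction.
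\end{example}

\begin{example}[The absolute value in \eqref{e:w}]\label{ex:w}
Let $f(x,\xi_1)$ equal $\min\{4,1/x\}$ or $\max\{1/2,x\}$, each with probability $1/2$. Then $1/2\le f\le4$, so (A3) holds with $V=2$, and $r(\delta_0)=\frac12\ln2>0$. The state $1$ is absorbing. From any point of $[4^{-k},1]$ it is reached within $k$ steps with probability at least $2^{-k}$. Hence (I) holds and $\pi=\delta_1$.

The continuous function $w(x)=-x^{-2}$ is negative, so it satisfies \eqref{e:w} with the absolute value removed. But from $X_0=1/2$ we have $X_t=2^{-t-1}$ with probability at least $2^{-t}$. Therefore $\E\,w(X_t)\le-2^{t+2}$, which does not converge to $\pi w=-1$.
\end{example}

\appendix

\section{Irreducibility conditions}\label{s:irr}

Besides (I), \citet[Appendix A.3]{H19} formulates a local minorization condition. Together with aperiodicity, which the proof there also uses, it reads as follows.
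\begin{itemize}
\item[\textbf{(I$'$)}] There is $\bx^*\in\Se_+$ each of whose neighborhoods is reached with positive probability from every point of $\Se_+$. There are an open neighborhood $O\subset\Se_+$ of $\bx^*$ and a nonzero measure $\phi$ on $\Se_+$ such that each $\bx\in O$ satisfies $P^{m}(\bx,\cdot)\ge\phi$ for some $m=m(\bx)\in\Z_+$. The chain on $\Se_+$, which is then $\phi$-irreducible, is aperiodic.
\end{itemize}
For completeness we check that Proposition~\ref{p:drift} covers this form as well.

\begin{prop}
Assume {\rm(A1)--(A3)}, \eqref{e:inv} and {\rm(I$'$)}. If $m$ does not depend on $\bx$, then {\rm(I)} holds. In general, the conclusions of Theorem~\ref{t:main}{\rm(b)} hold, except possibly for the geometric rate.
\end{prop}

\begin{proof}
Let $G=\sum_{t\ge0}2^{-t-1}P^t$. The function $G(\cdot,O)$ is positive and lower semicontinuous on $\Se_+$, so on each compact $K\subset\Se_+$ it is at least some $\eps_K>0$. If $m$ is constant, then $GP^m(\bx,\cdot)\ge\eps_K\phi$ for $\bx\in K$. Hence $K$ is petite and (I) holds.

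In general, the strong Markov property shows that from any point of $K$ the chain visits a Borel set $B$ with probability at least $\eps_K\phi(B)$. By \eqref{e:path}, a fixed sublevel set of $W$, and hence a fixed compact $K\subset\Se_+$, is almost surely visited infinitely often. By L\'evy's zero--one law so is every $B$ with $\phi(B)>0$. The chain is thus Harris recurrent. By \eqref{e:mom} the laws of $\BX_t$ are tight in $\Se_+$, so their Ces\`aro averages have an invariant limit point $\pi$ on $\Se_+$. An aperiodic Harris recurrent chain with an invariant probability measure converges to it in total variation from every initial state \citep[Theorem 13.3.3]{MT}. In particular, $\pi$ is unique.

By truncation, $\liminf_tP^tF(\bx)\ge\pi F$ for every Borel $F\ge0$. We apply this to three choices of $F$. Taking $F=V$ and using \eqref{e:mom} shows that $\pi V<\infty$, and that the bounded sequence $v_t=P^tV(\bx)-\pi V$ has $\liminf_tv_t\ge0$. Taking $F=\rho V+C-PV$ gives $\limsup_t(v_{t+1}-\rho v_t)\le0$, whence $v_t\to0$. Taking $F=V\pm w$ now gives $P^tw(\bx)\to\pi w$ whenever $|w|\le V$.
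\end{proof}

\end{document}
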